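\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Why So Close? Almost Every Pure Equilibrium of a Large Gaussian AI Race Is a Dead Heat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Why So Close?}
\institute{}
\maketitle

\begin{abstract}
In the discrete AI race of Mladenovic, Courville and Gidel, each of $n$ teams decides whether to open-source its model and is paid its lead over its best competitor. We ask how close this race is in equilibrium. Suppose that all gains from open-sourcing are independent Gaussians with a common mean and unit variance, and that baseline positions are deterministic and at most $\sqrt n$ in absolute value. Let $c=\sqrt{\pi^2/3-2\ln^2 2}\approx1.526$. We show that, with probability tending to one, the race has $2^n\exp(-(c+o(1))\sqrt{n\ln n})$ pure Nash equilibria, and that in almost all of them $(c+o(1))\sqrt{n/\ln n}$ teams finish within any fixed positive distance of the leader. In almost all action profiles, by contrast, no rival is that close. For arbitrary gains, we show that at most one strict equilibrium has a leader whom no single switch can catch, and that the largest possible number of strict equilibria is $2^n n^{-1/2+o(1)}$.
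\end{abstract}

\section{Introduction}\label{sec:intro}

A team that open-sources an AI model receives help from the community, and it also helps its rivals. Mladenovic, Courville and Gidel~\cite{MCG} capture this tension in a game where each team maximizes its progress minus that of its best competitor. They describe the pure Nash equilibria by inequalities and propose to compute one by mixed-integer programming.

What one learns from a computed equilibrium depends on how many others there are and on what they have in common. We therefore study the whole set of equilibria, and look at the leaderboards that it produces. \textit{How close is the race in equilibrium?}

The question comes from the maximum in the payoff. If one team is far ahead, all the others measure themselves against it, and their choices are essentially fixed. If several teams are level, a team may be unable to improve whichever action it takes, because any switch loses ground to one of the frontrunners. Ties are rare among action profiles, but they make a profile stable. We find the exact balance between these two effects in a large random race.

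\medskip\noindent\textbf{Our assumptions:}

We keep the payoffs and the binary actions of~\cite{MCG}. For our main result, all gains are independent Gaussians with a common mean and unit variance. Baseline positions are deterministic and at most $\sqrt n$ in absolute value, which is the scale on which the teams' positions fluctuate. The teams know all parameters, and their number $n$ tends to infinity. ``Almost every equilibrium'' refers to counting: we do not assume a selection process.

\medskip\noindent\textbf{Our contributions:}

Under these assumptions we prove that, with probability tending to one, the number of pure Nash equilibria is
\[
2^n\exp\bigl(-(c+o(1))\sqrt{n\ln n}\bigr),\qquad c=\sqrt{\pi^2/3-2\ln^2 2}.
\]
In almost every one of them, $(c+o(1))\sqrt{n/\ln n}$ teams are within any fixed positive distance of the leader (Theorem~\ref{thm:main}). The equilibrium condition thus says a great deal about the typical leaderboard. It says much less about who open-sources: almost every profile becomes an equilibrium after a vanishing fraction of the teams switch (Corollary~\ref{cor:who}).

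We then allow arbitrary parameters. At most one strict equilibrium has a leader whom no single switch can catch (Proposition~\ref{prop:clear}). The fraction of profiles that are strict equilibria is always $O(\sqrt{\ln n/n})$, and it can be of order $1/\sqrt n$ (Theorem~\ref{thm:worst}).

\section{Related Work}\label{sec:related}

\noindent\textbf{AI Race Related Work}

Our model is that of~\cite{MCG}, which addresses existence and computation but not the number of equilibria or their typical shape. Other models treat the trade-off between speed and safety~\cite{ABS,FK}, investment under leaderboard competition~\cite{RFC}, and the welfare effects of releasing weights~\cite{Commey}. We know of no earlier count of the equilibria of the open-sourcing game.

\medskip\noindent\textbf{Random Games and Random Landscapes Related Work}

With i.i.d.\ continuous payoffs, the number of pure equilibria of a large game is asymptotically Poisson. Positive correlations or ties can make it diverge~\cite{RS,ACSZ}. These models draw new payoffs at every profile, whereas a race has only $n^2$ random parameters. It is closer to number partitioning~\cite{FF} and to spin glasses~\cite{ADLO,MW}, for which the cited works study the \emph{expected} number of single-flip local optima. Our count holds with high probability, and it identifies the first correction to the exponential growth rate.

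Our lower bound borrows two ideas. Adding random constraints one at a time, using the small overlap of the surviving solutions, comes from work on the binary perceptron, in particular Talagrand's~\cite{Tal}. Strengthening a weak second moment estimate by concentration is due to Frieze~\cite{Frieze}.

\medskip\noindent\textbf{Local Optima on the Hypercube Related Work}

Spink~\cite{Spink} proved that a quadratic function on $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima. A race leads instead to a maximum of affine functions. Kane~\cite{Kane} proved that an intersection of $k$ halfspaces has average sensitivity $O(\sqrt{n\log k})$, which bounds the number of strict local minima of such a maximum at any one value. The argument for Theorem~\ref{thm:worst} is in the spirit of his, and covers all values at once.

\section{Model}\label{sec:model}

Each team $i\in[n]$ chooses $a_i=1$ (open source) or $a_i=0$ (closed source). By opening, it gains $\delta_i$ and gives $\Delta_{ij}$ to each $j\ne i$. With baseline positions $d_j$, the positions and utilities are, as in~\cite{MCG},
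\[
\mu_j(\ba)=d_j+\delta_ja_j+\sum_{i\ne j}\Delta_{ij}a_i,
\qquad
u_i(\ba)=\mu_i(\ba)-\max_{j\ne i}\mu_j(\ba).
\]
Write $\ba^{(i)}$ for $\ba$ with the action of $i$ switched. The profile $\ba$ is a pure Nash equilibrium, or simply an \emph{equilibrium}, if $u_i(\ba)\ge u_i(\ba^{(i)})$ for all $i$. It is \emph{strict} if all these inequalities are strict. We measure closeness by
\[
K_w(\ba)=\#\{j:\ \mu_j(\ba)\ge\max_l\mu_l(\ba)-w\},
\]
the number of teams within $w$ of the leader, the leader included.

\medskip\noindent\textbf{Gaussian races.}
In a \emph{Gaussian race}, the $\delta_i$ and $\Delta_{ij}$ are independent standard Gaussians, and the $d_j$ are deterministic with $|d_j|\le\sqrt n$. Adding the same constant to all gains changes no difference $\mu_i-\mu_j$, so the mean zero is only a normalization. With mean $3\sqrt{\ln n}$, for instance, all gains are positive with probability tending to one.

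\medskip\noindent\textbf{Notation.}
We write ``whp'' for ``with probability tending to one''. Set
\[
s=\sqrt{n\ln n},\qquad m_0=\sqrt{n/\ln n},\qquad L=\ln n,\qquad\omega=1/\ln n,
\]
so that $m_0\ln n=n/m_0=s$. Our constants are
\[
\lambda=\int_0^1-\ln(1-b/2)\,\frac{db}b=\frac{\pi^2}{12}-\frac{\ln^22}2,
\qquad c=2\sqrt\lambda .
\]
Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\Psi=1-\Phi$. We use $\Psi(x)\sim\phi(x)/x$ as $x\to\infty$, and
\begin{equation}\label{eq:gauss}
\phi(x)\le(1+\max\{x,0\})\Psi(x),\qquad
\Psi(x+h)\le e^{-xh}\Psi(x)\quad(h\ge0).
\end{equation}

\medskip\noindent\textbf{Standard tools.}
Let $X$ be a function of $k$ independent variables, each of which can change it by at most $1$. McDiarmid's inequality bounds each of $\Pr[X\ge\E X+t]$ and $\Pr[X\le\E X-t]$ by $e^{-2t^2/k}$~\cite{BLM}. The Paley--Zygmund inequality gives $\Pr[W\ge\E W/2]\ge(\E W)^2/(4\E W^2)$ for $W\ge0$. The orthonormal Hermite polynomials satisfy $\E h_k(G)h_l(G')=\rho^k\mathbf 1_{k=l}$ for jointly standard Gaussians of correlation $\rho$. Finally, a polynomial $F$ of degree $k$ in independent Gaussians satisfies the hypercontractive inequality $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$~\cite{OD}.

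\section{Nash Equilibrium - Random Gains}\label{sec:random}

Throughout this section the race is Gaussian and $n$ is sufficiently large.

\subsection{The Number and Shape of Pure Nash Equilibria - Random Gains}

\begin{theorem}[Dead Heats]\label{thm:main}
Fix $w>0$ and $\varepsilon\in(0,1)$. In a Gaussian race, the following hold whp.
\begin{enumerate}
\item[(i)] The number of equilibria and the number of strict equilibria both lie between $2^ne^{-(c+\varepsilon)s}$ and $2^ne^{-(c-\varepsilon)s}$.
\item[(ii)] All but a fraction $e^{-\varepsilon^2s/100}$ of the equilibria satisfy
\[
(c-\varepsilon)\sqrt{n/\ln n}\le K_w(\ba)\le(c+\varepsilon)\sqrt{n/\ln n}.
\]
\item[(iii)] All but $o(2^n)$ of the action profiles satisfy $K_w(\ba)=1$.
\end{enumerate}
\end{theorem}

We first explain the mechanism. The \emph{natural action} of team $i$ is to open if $\delta_i>0$ and to stay closed otherwise. Put $\sigma_i=\operatorname{sign}\delta_i$. Switching to the natural action adds $|\delta_i|$ to $\mu_i$ and $\sigma_i\Delta_{ij}$ to $\mu_j$. So a team can remain at its other action only if some frontrunner would gain at least as much from the switch as it would itself.

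With $m$ frontrunners, this fails only for about $2n/m$ teams, whose $|\delta_i|$ are very large. Together they reduce the number of equilibria by a factor of about $e^{-2\lambda n/m}$. On the other hand, each additional tie at the top costs a factor of about $n^{-1/2}$. The total exponent $\frac m2\ln n+2\lambda n/m$ is smallest at $m=cm_0$, where it equals $cs$.

The next two lemmas quantify these two costs. We then prove matching upper and lower bounds, and deduce the theorem in Section~\ref{sec:finish}.

\begin{lemma}[Cost of a Tie]\label{lem:tie}
Let $X_1,\dots,X_n$ be independent Gaussians with arbitrary means and with variances in $[n/4,n]$. Let $K$ be the number of them within $L$ of their maximum. Uniformly in the means and variances, $\Pr[K\ge2]=o(1)$, and $\Pr[K\ge tm_0]\le e^{-(t/2-o(1))s}$ for every fixed $t\ge0$.
\end{lemma}

\begin{proof}
Let $\eta=n^{-1/2}\ln^2n$. We claim that for all $j$ and all real $x$,
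\begin{equation}\label{eq:hazard}
\Pr[x-L\le X_j\le x]\le\eta\Pr[X_j>x]+n^{-3}.
\end{equation}
After standardizing, the interval is $[z-h,z]$ with $h\le2L/\sqrt n$. If $z>3\sqrt{\ln n}$, its probability is at most $n^{-3}$. Otherwise the density on it is at most $2\phi(z)$, and the claim follows from~\eqref{eq:gauss}.

Apply~\eqref{eq:hazard} with $x=L+\max_{l\ne j}X_l$ and sum over $j$. This gives $\Pr[K\ge2]\le\eta+n^{-2}$.

Next let $t>0$ and $m=\lceil tm_0\rceil$. Fix $\ell$, condition on $X_\ell=x$, and put $\Lambda=\sum_{j\ne\ell}\Pr[X_j>x]$. The left sides of~\eqref{eq:hazard} for $j\neq\ell$ sum to at most $\eta(\Lambda+1)$. Hence the probability that some $m-1$ other variables lie in $[x-L,x]$, and that none of the rest exceeds $x$, is at most
\[
\frac{(\eta(\Lambda+1))^{m-1}}{(m-1)!}\,e^{-\Lambda+m-1}\le e^m\eta^{m-1}.
\]
Summing over $\ell$ gives $\Pr[K\ge m]\le ne^m\eta^{m-1}=e^{-(t/2-o(1))s}$.\qed
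\end{proof}

Call team $i$ \emph{extreme} if $\Psi(|\delta_i|)\le(\ln n)^3/m_0$, and let $E$ be the set of extreme teams. Every $i\in E$ has $|\delta_i|\ge\frac12\sqrt{\ln n}$. By~\eqref{eq:gauss},
\begin{equation}\label{eq:shift}
\Psi(x\pm\omega)=(1+o(1))\Psi(x)\quad\text{uniformly for }0\le x\le2\sqrt{\ln n}.
\end{equation}

\begin{lemma}[Extreme Teams]\label{lem:extreme}
Whp, $\max_i|\delta_i|\le2\sqrt{\ln n}$ and $|E|\le\sqrt n\ln^4n$. Moreover, fix $t>0$, a sign $\pm$, and a continuous $f$ on $[0,1]$ with $0\le f(b)\le b$. Let $m=\lceil tm_0\rceil$ and $b_i=\Phi(|\delta_i|\pm\omega)^m$. Then, in probability,
\[
\frac1s\sum_{i\in E}f(b_i)\longrightarrow\frac2t\int_0^1f(b)\,\frac{db}b .
\]
\end{lemma}

\begin{proof}
The variables $v_i=\Psi(|\delta_i|)$ are independent and uniform on $(0,1/2)$. The first two claims follow from a union bound and Markov's inequality.

Let $X_i=f(b_i)$ if $i\in E$ and $|\delta_i|\le2\sqrt{\ln n}$, and let $X_i=0$ otherwise. In the variable $u=mv_i$, these restrictions define an interval whose endpoints tend to $0$ and $\infty$. On this interval, \eqref{eq:shift} gives $b_i\le e^{-u/2}$, and $b_i\to e^{-u}$ for fixed $u$. By dominated convergence,
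\[
\frac m2\,\E X_i\to\int_0^\infty f(e^{-u})\,du=\int_0^1f(b)\,\frac{db}b .
\]
The $X_i$ are independent and lie in $[0,1]$, so their sum has variance $O(s)$. Chebyshev's inequality completes the proof.\qed
\end{proof}

\subsection{The Upper Bound - Random Gains}

\begin{lemma}[Equilibria with a Given Number of Frontrunners]\label{lem:upper}
Fix $w>0$ and $0\le t<t'$. Whp, at most $2^ne^{-4s}$ profiles have $K_L>10m_0$, and at most
\[
2^n\exp\Bigl(-\Bigl(\frac t2+\frac{2\lambda}{t'}-o(1)\Bigr)s\Bigr)
\]
equilibria satisfy
\begin{equation}\label{eq:range}
K_L\le10m_0\qquad\text{and}\qquad tm_0\le K_w\le t'm_0 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\delta$. At most $2^ne^{-n/18}$ profiles have fewer than $n/3$ open teams, and we may ignore them. Fix any other profile $\ba$. Its positions $\mu_j=\mu_j(\ba)$ satisfy the hypotheses of Lemma~\ref{lem:tie}. That lemma and Markov's inequality give the first claim.

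\medskip\noindent\textbf{Separating positions from deviations:}
Let $I_j=\{i\ne j:a_i=1\}$, and let $\bar\Delta_j$ be the average of $\Delta_{ij}$ over $i\in I_j$. Take new independent variables $\zeta_j\sim N(0,1/|I_j|)$, and for $i\ne j$ set
\[
G_{ij}=\Delta_{ij}+a_i(\zeta_j-\bar\Delta_j).
\]
A Gaussian sample mean is independent of the residuals. So the $G_{ij}$ are independent standard Gaussians, independent of all the positions. The event $\mathcal B$ that $|G_{ij}-\Delta_{ij}|>\omega$ for some $i,j$ has probability at most $2ne^{-n\omega^2/16}$.

\medskip\noindent\textbf{Profitable switches:}
Condition on positions satisfying~\eqref{eq:range}, with leader $\ell$. Let $V(\ba)$ be the set of extreme teams that do not play their natural action. For $i\in V(\ba)\setminus\{\ell\}$, let $A_i$ be the event
\[
\sigma_iG_{ij}<|\delta_i|-\omega+(\mu_\ell-\mu_j)\qquad\text{for all }j\ne i.
\]
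These events are independent. Outside $\mathcal B$, the event $A_i$ implies that $i$ gains by switching.

Let $m=\lceil t'm_0\rceil$ and $b_i=\Phi(|\delta_i|-\omega)^m$. The inequalities for the teams $j$ within $w$ of the leader all hold with probability at least $b_i$. Independently, one of the other inequalities fails with probability at most
\[
10m_0\Psi(|\delta_i|+w/2)+n\Psi(L-1)\le10(\ln n)^3e^{-w\sqrt{\ln n}/4}+n\Psi(L-1)=o(1),
\]
by~\eqref{eq:gauss}. Thus $\Pr[A_i]\ge\kappa b_i$ for a deterministic $\kappa=1-o(1)$ with $\kappa\le1$.

\medskip\noindent\textbf{Counting:}
We have $K_L\ge K_w$. By Lemma~\ref{lem:tie}, the probability given $\delta$ that $\ba$ is an equilibrium satisfying~\eqref{eq:range} is therefore at most
\[
2ne^{-n\omega^2/16}+e^{-(t/2-o(1))s}\sum_{\ell=1}^n\ \prod_{i\in V(\ba)\setminus\{\ell\}}(1-\kappa b_i).
\]
The first term is negligible. The average of the product over all $2^n$ profiles is at most
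\[
2\prod_{i\in E}(1-\kappa b_i/2)\le2\exp\Bigl((1-\kappa)\sum_{i\in E}b_i\Bigr)\prod_{i\in E}(1-b_i/2).
\]
By Lemma~\ref{lem:extreme}, with $f(b)=b$ and $f(b)=-\ln(1-b/2)$, this is $e^{-(2\lambda/t'+o(1))s}$ whp over $\delta$. Markov's inequality, given $\delta$, proves the second claim.\qed
\end{proof}

\subsection{The Lower Bound - Random Gains}

We will choose a set of frontrunners, and then count the profiles that put exactly these teams level at the top. This imposes one linear constraint per team. The next lemma controls the effect of a single constraint, even a very narrow one.

\begin{lemma}[One More Constraint]\label{lem:constraint}
Let $n/2\le n'\le n$, and let $Y\subseteq\{-1,1\}^{n'}$ satisfy $|Y|\ge2^{n'}\exp(-n^{0.55})$. Let $I$ be an interval of standard Gaussian measure $p\ge n^{-5}$, and let $g$ be a standard Gaussian vector in $\mathbb R^{n'}$. With probability at least $1-n^{-2}$, at least $p|Y|/2$ elements $y\in Y$ satisfy $\langle g,y\rangle/\sqrt{n'}\in I$.
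\end{lemma}

\begin{proof}
Let $y,y'$ be independent and uniform in $Y$, and let $\rho=\langle y,y'\rangle/n'$. Comparing $y'$ with a uniform point of the cube gives
\[
\Pr[|\rho|>n^{-1/5}]\le2\exp(n^{0.55}-n^{0.6}/4).
\]
Hence $\E|\rho|^k\le2n^{-1/5}$ for all $k\ge1$, and $\E|\rho|^k\le2n^{-8}$ for all $k\ge40$.

Expand $\mathbf 1_I/p=1+\sum_{k\ge1}\alpha_kh_k$ in Hermite polynomials. Then $\sum_k\alpha_k^2\le1/p\le n^5$. For $k<40$, H\"older's inequality also gives $|\alpha_k|\le\|h_k\|_{100}\,p^{-1/100}=O(n^{1/20})$. The fraction of $Y$ that satisfies the constraint equals $p(1+\sum_{k\ge1}F_k)$ in $L^2$, where
\[
F_k(g)=\alpha_k\,\E_y\,h_k\bigl(\langle g,y\rangle/\sqrt{n'}\bigr).
\]
The $F_k$ are orthogonal, and $\E F_k^2=\alpha_k^2\,\E\rho^k$.

The sum $\sum_{k\ge40}F_k$ thus has second moment at most $2n^{-3}$. It exceeds $1/4$ in absolute value with probability $O(n^{-3})$. For $1\le k<40$ we have $\|F_k\|_2=O(n^{-1/20})$. Hypercontractivity gives $\|F_k\|_{60}=O(n^{-1/20})$, so $\Pr[|F_k|>1/160]=O(n^{-3})$. Outside these events, $|\sum_{k\ge1}F_k|\le1/2$.\qed
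\end{proof}

\begin{lemma}[Many Strict Equilibria]\label{lem:lower}
Whp there are at least $2^ne^{-(c+o(1))s}$ strict equilibria.
\end{lemma}

\begin{proof}
Let $m=\lceil cm_0\rceil$, $p_i=\Psi(|\delta_i|+\omega)$ and $b_i=(1-p_i)^m$. By Lemma~\ref{lem:extreme} we may condition on a vector $\delta$ with $\max_i|\delta_i|\le2\sqrt{\ln n}$, $|E|\le n^{1/2+o(1)}$, $\sum_{i\in E}\sqrt{p_i}\le n^{1/4+o(1)}$, and
\begin{equation}\label{eq:sums}
\prod_{i\in E}(1-b_i/2)=e^{-(c/2+o(1))s},\qquad
\sum_{i\in E}\frac{b_i(1-b_i)}{(2-b_i)^2}\le\frac{m\ln n}5 .
\end{equation}
For the first estimate we used $2\lambda/c=c/2$. For the second, $\int_0^1\frac{1-b}{(2-b)^2}\,db=\ln2-\frac12$, so the sum divided by $m\ln n$ tends to $(2\ln2-1)/c^2<0.17$.

Let $R=[n]\setminus E$ and $n'=|R|$. If $n'$ is odd, move one team from $R$ to $E$. All these estimates remain valid.

\medskip\noindent\textbf{A certificate of equilibrium:}
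For $j\ne i$, say that $j$ \emph{covers} $i$ if $\sigma_i\Delta_{ij}>|\delta_i|+\omega$. This has probability $p_i$. Say that $j$ \emph{anchors} $i$ if $\sigma_i\Delta_{ij}<|\delta_i|-\omega$. Suppose that a profile $\ba$, a set $Q$ of teams and a level $T$ satisfy:
\begin{enumerate}
\item[(a)] the teams in $Q$ have positions in $[T-\omega,T]$, and all others are below $T-\omega$;
\item[(b)] every team playing its natural action is anchored by a member of $Q$, and every other team is covered by a member of $Q$.
\end{enumerate}
If any team $i$ switches, it loses more than $\omega$ relative to the team $j\in Q$ given by (b). Hence
\[
u_i(\ba^{(i)})<\mu_i(\ba)-\mu_j(\ba)-\omega\le\mu_i(\ba)-T\le u_i(\ba),
\]
and $\ba$ is a strict equilibrium.

Let $B$ consist of the first $\lceil m_0/\ln n\rceil$ teams of $R$. Introduce independent standard Gaussians $\Delta_{jj}$, $j\in R$, which play no role in the game. Let $\mathcal E$ be the event that every team is anchored by a member of $B$, that every team in $R$ is covered by a member of $B$, and that all $|\Delta_{jj}|\le2\sqrt{\ln n}$. Anchoring has probability at least $1/3$, and~\eqref{eq:shift} gives $p_i\ge(\ln n)^3/(2m_0)$ for $i\in R$. By a union bound, $\mathcal E$ holds whp. We do not condition on $\mathcal E$, and use it only in the last step.

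\medskip\noindent\textbf{Candidate frontrunners:}
We consider profiles $\ba=(x,y)$, where $x\in\{0,1\}^E$ gives the actions in $E$, and $a_i=(1+y_i)/2$ on $R$ for a vector $y\in\{-1,1\}^R$ with sum zero. For $j\in[n]$ define
\[
o_j(x)=d_j+\sum_{i\in E\setminus\{j\}}x_i\Delta_{ij},\quad
r_j=\frac1{\sqrt{n'}}\sum_{i\in R}\Delta_{ij},\quad
z_j(y)=\frac1{\sqrt{n'}}\sum_{i\in R}y_i\Delta_{ij}.
\]
Then
\begin{equation}\label{eq:split}
\mu_j(\ba)=o_j(x)+\frac{\sqrt{n'}}2\bigl(r_j+z_j(y)\bigr)+e_j,
\end{equation}
where the diagonal correction $e_j$ vanishes if $a_j=0$, and $|e_j|\le4\sqrt{\ln n}$ on $\mathcal E$. Because $y$ has sum zero, the functions $z_1,\dots,z_n$ are independent of each other, of $r=(r_j)$, and of the gains $\Delta_{ij}$ with $i\in E$.

Put $\tau=\sqrt{2\ln n}$ and $N=\lfloor n^{1/4}/\ln n\rfloor$. Whp,
\begin{equation}\label{eq:rows}
\max_j|r_j|\le\tau,\qquad\sum_j\Psi(\tau-r_j)\le\sqrt n,
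\end{equation}
and at least $mN$ teams $j\in R\setminus B$ have $r_j\ge\tau/2$. Indeed, $n\Psi(\tau)\to0$; the sum in~\eqref{eq:rows} has mean $n\Psi(\tau/\sqrt2)=o(\sqrt n)$; and the number of such teams is binomial with mean of order $n^{3/4}/\sqrt{\ln n}$, while $mN$ is smaller by a factor of order $\ln n$.

Condition on such an $r$. From these teams form disjoint groups $C_1,\dots,C_m$ of $N$ \emph{candidates} each. A \emph{pack} $P$ consists of one candidate from each group.

\medskip\noindent\textbf{Choosing the pack:}
Let $U(P)$ be the number of teams in $E$ that no member of $P$ covers. Call a pair $(P,x)$ \emph{admissible} if $x$ gives each of these teams its natural action. The number of admissible pairs is $2^{|E|}N^mW$, where
\[
W=N^{-m}\sum_P2^{-U(P)},\qquad\E W=\prod_{i\in E}(1-b_i/2).
\]
Suppose that $P$ and $P'$ share $k$ members, and let $\theta=k/m$. Using $b^{1-\theta}\le(1-\theta)b+\theta$ and~\eqref{eq:sums}, we get
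\begin{align*}
\frac{\E\,2^{-U(P)-U(P')}}{(\E W)^2}
&=\prod_{i\in E}\Bigl(1+\frac{b_i^{2-\theta}-b_i^2}{(2-b_i)^2}\Bigr)\\
&\le\exp\Bigl(\theta\sum_{i\in E}\frac{b_i(1-b_i)}{(2-b_i)^2}\Bigr)\le n^{k/5}.
\end{align*}
For two uniformly random packs, $k$ is binomial with parameters $m$ and $1/N$. Therefore
\[
\frac{\E W^2}{(\E W)^2}\le\bigl(1+n^{1/5}/N\bigr)^m\le\exp(n^{0.46}).
\]
By Paley--Zygmund, $W\ge\E W/2$ with probability at least $\frac14\exp(-n^{0.46})$.

Changing which candidates cover a single $i\in E$ changes $\ln W$ by at most $\ln2$. By McDiarmid's inequality, $|\ln W-\E\ln W|\le\sqrt n$ except with probability $\exp(-n^{0.49})$. This event must intersect the previous one, so $\E\ln W\ge\ln(\E W/2)-\sqrt n$. Since $\sqrt n=o(s)$, we conclude that whp
\begin{equation}\label{eq:W}
W\ge e^{-(c/2+o(1))s}.
\end{equation}

\medskip\noindent\textbf{Controlling the offsets:}
The \emph{pattern} of a candidate $j$ is the set of teams in $E$ that it covers. Let $q_j$ be the prior probability of the pattern that occurs. Then
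\[
\E q_j^{-1/2}=\prod_{i\in E}\bigl(\sqrt{p_i}+\sqrt{1-p_i}\bigr)\le\exp(n^{1/4+o(1)}).
\]
So whp $q_j\ge\exp(-n^{1/3})$ for every candidate. Condition on patterns satisfying this and~\eqref{eq:W}. They determine the admissible pairs. Fix one such pair $(P,x)$.

Before conditioning on the patterns, $o_j(x)-d_j$ is a centered Gaussian with variance at most $|E|$. It exceeds $\sqrt n$ in absolute value with probability at most $\exp(-n^{0.49})$. Only the pattern of $j$ itself affects this probability, and it multiplies the bound by at most $\exp(n^{1/3})$. So with conditional probability $1-o(1)$, we have $|o_j(x)|\le2\sqrt n$ for all $j$. Condition on such offsets.

\medskip\noindent\textbf{Leveling the pack:}
Let $Q=P\cup B$ and $T=\tau\sqrt{n'}/2+3\sqrt n$. Define intervals
\[
I_j=\begin{cases}
\{z:\ T-\omega\le o_j(x)+\frac{\sqrt{n'}}2(r_j+z)\le T\},&j\in Q,\\[1mm]
(-\infty,\ \tau-r_j],&j\notin Q.
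\end{cases}
\]
For $j\in Q$, the interval has length $2\omega/\sqrt{n'}$ and lies in $[\tau-r_j,\tau-r_j+11]$. We have $0\le\tau-r_j\le\tau/2$ for $j\in P$, and $0\le\tau-r_j\le2\tau$ for all $j$. The Gaussian measure of $I_j$ is therefore at least
\[
n^{-3/4-o(1)}\ \ (j\in P),\qquad n^{-5}\ \ (j\in B),\qquad 1/2\ \ (j\notin Q).
\]

Let $Y_0$ be the set of zero-sum vectors $y$ that keep all teams of $Q$ closed. Then $|Y_0|=\binom{n'-|Q|}{n'/2}\ge2^{n'}e^{-O(m)}$. Reveal $z_1,\dots,z_n$ in turn and set
\[
Y_j=\{y\in Y_{j-1}:z_j(y)\in I_j\},
\]
stopping early if $|Y_j|<2^{n'}\exp(-n^{0.55})$. The conditioning has not changed the law of the $z_j$, so Lemma~\ref{lem:constraint} applies. With probability at least $1-1/n$, every step performed retains a fraction at least half the measure of $I_j$.

For $j\notin Q$ we need a better estimate. Let $f_j$ be the fraction removed at step $j$, with $f_j=0$ if the step is not performed. Then $\E f_j\le\Psi(\tau-r_j)$. By~\eqref{eq:rows} and Markov's inequality, with probability $1-o(1)$,
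\[
\sum_{j\notin Q}f_j\le\sqrt n\,(\ln n)^{1/4}=o(s).
\]
Suppose that both events occur. For $j\notin Q$ we then have $f_j\le3/4$, so $1-f_j\ge e^{-2f_j}$. These steps together retain a fraction $e^{-o(s)}$. The steps in $B$ retain at least $(2n^5)^{-|B|}=e^{-o(s)}$, and the steps in $P$ retain at least $n^{-3m/4}e^{-o(s)}$. Since $m\ln n=o(n^{0.55})$, the process never stops early, and
\begin{equation}\label{eq:Y}
|Y_n|\ge2^{n'}n^{-3m/4}e^{-o(s)}.
\end{equation}

\medskip\noindent\textbf{Counting:}
Call an admissible pair \emph{successful} if all $|o_j(x)|\le2\sqrt n$ and~\eqref{eq:Y} holds. Given $\delta$, $r$ and the patterns, each admissible pair is successful with probability $1-o(1)$, and all error terms are uniform over the pairs. By Markov's inequality, whp at least half of the pairs are successful.

Assume also that $\mathcal E$ holds. Take a successful pair and any $y\in Y_n$. The profile $(x,y)$ satisfies (a) by~\eqref{eq:split} and the choice of the intervals. It satisfies (b) by $\mathcal E$ and admissibility. It also determines $x$ and, through (a), the pack $P$, so no profile is counted twice. By~\eqref{eq:W} and~\eqref{eq:Y}, the number of strict equilibria is at least
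\[
\tfrac12\,2^{|E|}N^mW\cdot2^{n'}n^{-3m/4}e^{-o(s)}
\ge2^nn^{-m/2}e^{-(c/2+o(1))s}=2^ne^{-(c+o(1))s},
\]
as claimed.\qed
\end{proof}

\subsection{What Equilibrium Predicts - Random Gains}\label{sec:finish}

\begin{proof}[of Theorem~\ref{thm:main}]
Divide $[0,10]$ into finitely many intervals $[t,t']$ of length at most $\varepsilon^2/1000$, and apply Lemma~\ref{lem:upper} to each. Since $2\lambda=c^2/2$,
\[
\frac t2+\frac{2\lambda}{t'}\ge c+\frac{(t'-c)^2}{2t'}-\frac{\varepsilon^2}{2000}.
\]
Summing over the intervals, and adding the profiles with $K_L>10m_0$, gives the upper bound in (i). Lemma~\ref{lem:lower} gives the lower bound.

If an interval contains a point at distance more than $\varepsilon$ from $c$, then $|t'-c|\ge\varepsilon/2$, and the right side above is at least $c+\varepsilon^2/80-\varepsilon^2/2000=c+0.012\,\varepsilon^2$. So whp at most $2^ne^{-(c+0.011\varepsilon^2)s}$ equilibria violate the bounds in (ii). Dividing by the count in Lemma~\ref{lem:lower} proves (ii).

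Finally, Lemma~\ref{lem:tie} gives $\Pr[K_w(\ba)\ge2]=o(1)$ uniformly over the profiles with at least $n/3$ open teams. Markov's inequality proves (iii).\qed
\end{proof}

\noindent\textbf{Who Open-Sources}

The count also shows how weakly equilibrium restricts the actions themselves.

\begin{corollary}\label{cor:who}
In a Gaussian race, whp all but $o(2^n)$ profiles can be turned into a strict equilibrium by switching at most $n^{3/4}(\ln n)^{1/4}$ teams.
\end{corollary}

\begin{proof}
Fix a race with at least $2^ne^{-1.6s}$ strict equilibria. Let $D$ be the Hamming distance from a uniform profile to the nearest one. McDiarmid's inequality gives $e^{-1.6s}\le\Pr[D=0]\le e^{-2(\E D)^2/n}$, so $\E D\le0.9\sqrt{ns}$. A second application gives $\Pr[D>\sqrt{ns}]\le e^{-s/50}$.\qed
\end{proof}

The list of open teams in one computed equilibrium should therefore be read with care, since nearly every other list is close to an equilibrium too. The number of frontrunners is a feature that almost all equilibria share.

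\section{Nash Equilibrium - Arbitrary Gains}\label{sec:arbitrary}

We now let all parameters be arbitrary real numbers, with $n\ge2$. We count strict equilibria, because every profile is an equilibrium when all gains are equal. Subtract a common term from the positions:
\[
\tilde\mu_j(\ba)=\mu_j(\ba)-\sum_i\delta_ia_i=d_j+\sum_{i\ne j}(\Delta_{ij}-\delta_i)a_i .
\]
Utilities are unchanged, and $\tilde\mu_i$ does not depend on $a_i$. So $\ba$ is a strict equilibrium exactly when, for every $i$, switching $a_i$ strictly raises $\max_{j\ne i}\tilde\mu_j$.

\subsection{Equilibria with a Clear Winner - Arbitrary Gains}

Team $\ell$ is a \emph{clear winner} at $\ba$ if it is the unique leader at $\ba$ and at every $\ba^{(i)}$.

\begin{proposition}\label{prop:clear}
In any race, at most one strict equilibrium has a clear winner.
\end{proposition}

\begin{proof}
Let $\ell$ be a clear winner at a strict equilibrium $\ba$. Every switch by a team $i\ne\ell$ strictly raises $\tilde\mu_\ell$. As $\tilde\mu_\ell$ is affine, $\ba_{-\ell}$ is its unique minimizer. Strictness then determines $a_\ell$, so no other strict equilibrium has the same clear winner. If a strict equilibrium $\ba'$ had a clear winner $\ell'\ne\ell$, we would get
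\[
\tilde\mu_\ell(\ba)>\tilde\mu_{\ell'}(\ba)\ge\tilde\mu_{\ell'}(\ba')>\tilde\mu_\ell(\ba')\ge\tilde\mu_\ell(\ba),
\]
a contradiction.\qed
\end{proof}

Close finishes are thus the only source of multiple strict equilibria in any race. We next bound how many they can create.

\subsection{The Maximum Number of Strict Equilibria - Arbitrary Gains}

\begin{theorem}[Maximum Number of Strict Equilibria]\label{thm:worst}
Every race has at most
\[
2^n\Bigl(\sqrt{\frac{2\ln(n+1)}{n-1}}+\frac1{n-1}\Bigr)
\]
strict equilibria. Some race with positive gains has at least $\binom n{\lfloor n/2\rfloor}-n^2/4-1$.
\end{theorem}

\begin{proof}
\textbf{Upper bound:}
Strict equilibria survive small perturbations, so we may assume that $\Delta_{ij}\ne\delta_i$ for all $i\ne j$. Let $S$ be the set of strict equilibria and let $F=\max_j\tilde\mu_j$. Let $H(\ba)$ be the number of switches that strictly raise $F$, and let $H_j(\ba)$ be the number that strictly raise $\tilde\mu_j$. Take $\ba$ uniformly at random.

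Each edge of the cube raises $F$ in at most one direction, so $\E H\le n/2$. Each $H_j$ is binomial with parameters $n-1$ and $1/2$. Put
\[
D=\max\Bigl\{0,\ \max_j\Bigl(\frac{n-1}2-H_j\Bigr)\Bigr\}.
\]
For $\beta>0$ we have $e^{\beta\E D}\le\E e^{\beta D}\le(n+1)e^{\beta^2(n-1)/8}$. Optimizing $\beta$ gives $\E D\le\sqrt{(n-1)\ln(n+1)/2}$.

Let $\ell$ be a leader at $\ba$. A switch that raises $\tilde\mu_\ell$ raises $F$, so $H\ge H_\ell\ge\frac{n-1}2-D$. If $\ba\in S$, then every switch by a team $i\ne\ell$ raises $F$, so $H\ge n-1$. In both cases,
\[
H\ge\frac{n-1}2-D+\frac{n-1}2\,\mathbf 1_{\ba\in S}.
\]
Taking expectations gives $|S|/2^n\le(1+2\E D)/(n-1)$, which proves the upper bound.

\medskip\noindent\textbf{Lower bound:}
Let $k=\lfloor n/2\rfloor$ and set all $\delta_i=2$. For $j\le k$, set $\Delta_{ij}=3$ and $d_j=0$. For $j>k$, set $\Delta_{ij}=1$ and $d_j=2k-1$. With $|\ba|$ the number of open teams,
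\[
\tilde\mu_j=|\ba|-a_j\quad(j\le k),\qquad\tilde\mu_j=2k-1-|\ba|+a_j\quad(j>k).
\]
Suppose that $|\ba|=k$ and that at least two teams $j\le k$ are closed. Then at least two teams $j>k$ are open, and every team's best competitor is at level $k$. A team that opens lifts another closed team $j\le k$ to $k+1$. A team that closes lifts another open team $j>k$ to $k+1$. So $\ba$ is a strict equilibrium, and there are $\binom nk-k(n-k)-1$ such profiles.\qed
\end{proof}

\section{Discussion}

In a large Gaussian race, almost every pure equilibrium is a dead heat among about $1.526\sqrt{n/\ln n}$ teams, although almost no action profile has even two teams that close. The model has no technological ceiling, and gains do not favor lagging teams. Comparison with the best competitor is enough to produce the crowd at the top. Its size is set by the few teams with unusually large or small community gains, since these are the hardest to keep from switching.

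Our results have limits. Theorem~\ref{thm:main} is asymptotic, and gives no numerical prediction for a handful of teams. Its proof uses Gaussian gains, and we do not claim the same constant for other distributions. It counts all equilibria equally, so better-response dynamics might select atypical ones. The bounds of Theorem~\ref{thm:worst} determine the power of $n$, but differ by a factor of order $\sqrt{\ln n}$ that we have not removed. We leave open whether every race has $O(2^n/\sqrt n)$ strict equilibria.

\end{document}
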